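# Splitting of Classes Learnable with an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of languages is symmetric if a classifier can split it and both halves of every such splitting have the intrinsic complexity of the whole class. Li and Stephan showed that no EX-learnable class is symmetric. We ask whether this remains true when the learner, and only the learner, receives an oracle. We show that a $\Sigma^0_3$ oracle makes some symmetric class learnable if and only if it makes any new class learnable at all. This is optimal in the arithmetical hierarchy: there are continuum many oracles, one of them $\Delta^0_4$, which add learning power but no symmetric class. For classes equivalent to all their nonempty classifiable parts we settle the question for every oracle: such a class becomes learnable exactly when the oracle is not recursive in a 1-generic set. As an application, no countable family of symmetric classes has a member below every BC-learnable symmetric class.

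**Keywords:** inductive inference, symmetric classes, intrinsic complexity, oracles, generic sets.

## 1 Introduction

In the model of Gold [9], a learner receives the elements of a recursively enumerable language in some order and has to settle on a grammar for it. The difficulty of such tasks can be compared by reductions which translate data in one direction and hypotheses in the other. This approach, called intrinsic complexity, is due to Freivalds, Kinber and Smith [8] for functions and to Jain and Sharma [10] for languages. Jain and Stephan [11] studied how the intrinsic complexity of a class behaves when a classifier splits it in two. Li and Stephan [14] then considered symmetric classes, for which splitting never helps. They constructed BC-learnable symmetric classes and proved that there are no EX-learnable ones.

Another way to go beyond EX-learning is to give the learner an oracle. For function learning, Slaman and Solovay [16] showed that an oracle is useless exactly when it is recursive in a 1-generic set below the halting problem $K$; see also [7, 13]. The symmetric class of [14, Theorem 10] consists of finite extensions of one r.e. set, so it is EX-learnable with oracle $K$. Thus symmetric classes appear somewhere between the useless oracles and $K$, which suggests the following question.

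**Question 1.** *How strong must an oracle be in order to EX-learn a symmetric class? In particular, does every oracle which increases learning power suffice?*

Classifiers and reductions remain recursive throughout, so the symmetry of a class does not depend on the oracle. We use the following notions.

- A language is an r.e. subset of $\mathbb N$, and $W_0,W_1,\ldots$ is an acceptable numbering of the languages. A class is a set of languages. The pairing function is a bijection with $\langle x,y\rangle\ge x,y$. Finite objects are identified with their codes.
- The content of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it. A text for $L$ is an infinite sequence with content $L$.
- A learner with oracle $A$ is an $A$-recursive map $M^A$ from finite sequences to indices. It EX-learns $L$ if its conjectures converge to an index of $L$ on every text for $L$. It BC-learns $L$ if on every such text almost all conjectures are indices of $L$. $\mathrm{EX}[A]$ consists of the classes all of whose members are EX-learnt by a single $M^A$, and $\mathrm{EX}=\mathrm{EX}[\emptyset]$. BC-learners have no oracle in this paper.
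- By slowing machines down, we assume that $M^A(\sigma)$ is defined for all $A,\sigma$ and depends only on the first $|\sigma|$ bits of $A$. So $M^p(\sigma)$ makes sense for binary strings $p$ with $|p|\ge|\sigma|$. Let $M_0,M_1,\ldots$ list these machines.
- A classifier is a total recursive map from finite sequences to $\{0,1\}$.
- A sequence $\sigma$ *stabilizes* a map $F$ on $L$ if $\mathit{content}(\sigma)\subseteq L$ and $F(\sigma\tau)=F(\sigma)$ whenever $\mathit{content}(\tau)\subseteq L$. By the locking argument of Blum and Blum [3], such a $\sigma$ exists if $F$ converges on all texts for $L$.
- A set $G$ is 1-generic if, for every r.e. set $V$ of binary strings, some prefix of $G$ is in $V$ or has no extension in $V$. It is 2-generic if this holds for all $K$-r.e. sets $V$. A set $A$ is low if $A'\le_T K$.

**Definition 2.** We write $\mathcal L\leqslant_{weak}\mathcal H$ if there are total recursive operators $\Gamma,\Theta$ on infinite sequences with the following property. For each text $T$ for some $L\in\mathcal L$, the sequence $\Gamma(T)$ is a text for some $H\in\mathcal H$, and $\Theta$ turns each sequence converging to an index of $H$ into one converging to an index of $L$.

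The reduction is strong if $H$ depends only on $L$. It is very strong, written $\leqslant_{vs}$, if moreover $\Theta$ applies one recursive function to each entry of its input. A class in $\mathrm{EX}[A]$ is $\mathrm{EX}[A]$-complete if every class in $\mathrm{EX}[A]$ is very strongly reducible to it.

A weak reduction sends texts for different languages to texts for different languages, and $\mathrm{EX}[A]$ is closed downward under $\leqslant_{weak}$.

**Definition 3.** A subclass $\mathcal H$ of $\mathcal L$ is *classifiable* in $\mathcal L$ if some classifier converges to 1 on all texts for members of $\mathcal H$ and to 0 on all texts for members of $\mathcal L-\mathcal H$. If both parts are infinite, they are the halves of a *splitting*. The class $\mathcal L$ is *symmetric* for $\leqslant_r$ if it has a splitting and $\mathcal L\leqslant_r\mathcal H$ for each half $\mathcal H$ of each splitting.

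The reverse reductions are given by the identity, so this is the notion of [14]. The proof of [14, Theorem 9] uses only that a half is nonempty, which motivates a second notion.

**Definition 4.** A class $\mathcal L$ with at least two members is *fully symmetric* for $\leqslant_r$ if $\mathcal L\leqslant_r\mathcal H$ for every nonempty $\mathcal H$ which is classifiable in $\mathcal L$.

A fully symmetric class is symmetric. Indeed, a number which belongs to some but not all members divides $\mathcal L$ into two proper classifiable parts. Both are infinite, because $\mathcal L$ injects into each.

There are three main results. Theorem 14 characterizes, among all oracles, those which learn a fully symmetric class. Theorem 18 shows that, for $\Sigma^0_3$ oracles, every gain in learning power is witnessed by a symmetric class. Theorem 21 shows that this fails for a $\Delta^0_4$ oracle. Existence is always proved for $\leqslant_{vs}$ and nonexistence for $\leqslant_{weak}$, so these results hold for all three reducibilities. Theorem 22 gives a consequence which does not mention oracles.

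## 2 Generic Oracles

This section provides two tools. Lemma 7 describes the classes learnable with a 1-generic oracle. Lemma 9 gives a criterion for an oracle to be recursive in a 1-generic set.

**Definition 5.** A *cell* $c$ is given by a finite set $F$ and an index of an r.e. family $U$ of finite sets. We write $L\in c$ if $F\subseteq L$ and no member of $U$ is a subset of $L$.

A *labelled cover* of a class $\mathcal L$ is a set $P$ of pairs $(c,v)$, with $c$ a cell and $v\in\mathbb N$, such that

- each $L\in\mathcal L$ lies in some cell of $P$, and
- $L=W_v$ whenever $L\in\mathcal L$, $(c,v)\in P$ and $L\in c$.

Cells are effectively closed under finite intersections, and $K$ decides whether $W_e\in c$. Say that $\sigma$ *passes* $c$ if $\mathit{content}(\sigma)$ includes $F$ but no set enumerated into $U$ within $|\sigma|$ steps. On a text for $L$, this test converges to the truth value of $L\in c$.

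**Lemma 6.** *Let $P$ be a $K$-r.e. set of pairs $(c,v)$. There is a recursive map which, on each text for a language $L$ lying in a cell of $P$, converges to some $v$ such that $(c,v)\in P$ and $L\in c$ for some $c$. In particular, a class with a $K$-r.e. labelled cover is EX-learnable.*

*Proof.* Write $P=\{(c,v):\exists y\forall z\,Q(c,v,y,z)\}$ with $Q$ recursive. On input $\sigma$, take the least triple $(c,v,y)\le|\sigma|$ such that $\sigma$ passes $c$ and $Q(c,v,y,z)$ holds for all $z\le|\sigma|$. Output $v$, or 0 if there is no such triple. The test for each triple converges. Hence the chosen triple converges to the least one with $L\in c$ and $\forall z\,Q(c,v,y,z)$. □

**Lemma 7.** *If $G$ is 1-generic, then every $\mathcal L\in\mathrm{EX}[G]$ has a $G$-r.e. labelled cover. Consequently $\{L\}$ is classifiable in $\mathcal L$ for each $L\in\mathcal L$.*

*Proof.* Let $M^G$ learn $\mathcal L$. For each prefix $p$ of $G$ and each $\sigma$ with $|\sigma|\le|p|$, form the cell $c(p,\sigma)$ from $\mathit{content}(\sigma)$ and the family

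$$\{\mathit{content}(\tau): M^q(\sigma\tau)\ne M^p(\sigma)\text{ for some extension }q\text{ of }p\text{ with }|q|\ge|\sigma\tau|\}. \tag{1}$$

Give it the label $M^p(\sigma)$. If $L\in\mathcal L$ lies in this cell, then $\sigma$ stabilizes $M^G$ on $L$, so the label is an index of $L$.

Now let $L\in\mathcal L$ and let $\sigma$ stabilize $M^G$ on $L$. Consider the strings $q$ such that $|q|\ge|\sigma\tau|$ and $M^q(\sigma\tau)\ne M^G(\sigma)$ for some $\tau$ with content in $L$. They form an r.e. set containing no prefix of $G$. So some prefix $p$ of $G$ with $|p|\ge|\sigma|$ has no extension in this set, and $L\in c(p,\sigma)$. The test for passing this cell classifies $\{L\}$ in $\mathcal L$. □

**Definition 8.** A set $R$ *separates* $B$ from $S$ if $B\subseteq R$ and $R\cap S=\emptyset$. A *separating function* for $A$ is a total function $h$ such that $W_{h(a,e)}$ separates $W^A_a$ from $W_e$ whenever these two sets are disjoint.

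The next lemma is one direction of the characterization of the sets recursive in a 1-generic set due to Chong and Downey [4]. We include a proof because we need the present formulation and the bound on $G$.

**Lemma 9.** *If $h$ is a separating function for $A$, then there is a 1-generic $G$ with $A\le_T G\le_T A'\oplus h$.*

*Proof.* Let $V_e$ consist of the binary strings $q$ having a prefix which enters $W_e$ in fewer than $|q|$ steps. These sets are uniformly recursive and closed under extension. Say that $p$ *decides* $V_e$ if $p\in V_e$ or $p$ has no extension in $V_e$. If each $V_e$ is decided by a prefix of $G$, then $G$ is 1-generic.

We first define a recursive decoder. It reads bits and maintains an output string $u$ and a list of indices, both initially empty. It parses its input into blocks $0^j1$. Each $j$ codes one of the following instructions, and each instruction has infinitely many codes.

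- *Skip:* do nothing.
- *Promise $i$:* append $i$ to the list.
- *Write $b$ with time $t$:* if $ub\in W_{i,t}$ for all $i$ on the list, replace $u$ by $ub$.

After each bit, the decoder first executes the block completed by that bit, if any. It then looks for the least $e$, smaller than the length of the list, such that the input has just entered $V_e$ for the first time. If there is one, it keeps only the first $e$ entries of the list. Let $u(q)$ be the output after reading $q$.

We construct an increasing sequence of strings $p_e$, with $p_0$ empty, such that:

- $p_e$ consists of complete blocks and decides $V_0,\ldots,V_{e-1}$;
- $u(p_e)$ is a prefix of $A$ of length at least $e$;
- the list after $p_e$ has exactly $e$ entries, each an index of a set containing all prefixes of $A$.

By the first condition, no extension of $p_e$ ever loses these $e$ entries.

*Case 1: some extension $q\in V_e$ of $p_e$ is such that $u(q)$ is a prefix of $A$.* Replace $q$ by its shortest prefix which extends $p_e$ and lies in $V_e$. Then the list after $q$ equals the list after $p_e$. Complete any unfinished block to a skip, promise an index of the set of all strings, and write the next bit of $A$ with a sufficiently large time. The result $p_{e+1}$ satisfies the three conditions.

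*Case 2: otherwise.* The r.e. set $S=\{u(q):q\in V_e\text{ extends }p_e\}$ contains no prefix of $A$. Use $h$ to find $i$ such that $W_i$ separates the set of prefixes of $A$ from $S$. Extend $p_e$ to $p_{e+1}$ by promising $i$ and writing the next bit of $A$ with a sufficiently large time. The output is still a prefix of $A$, so $p_{e+1}\notin V_e$ and $i$ is on the list.

Suppose that $q$ is a minimal extension of $p_{e+1}$ in $V_e$. Then $i$ is on the list at the execution of every further instruction up to the end of $q$. Hence $u(q)\in W_i\cap S$, which is impossible. So $p_{e+1}$ decides $V_e$.

The union $G$ of the $p_e$ is 1-generic, and the decoder computes $A$ from it. The case distinction is recursive in $A'$, so $G\le_T A'\oplus h$. □

## 3 Symmetric EX[A]-Learnable Classes

All our symmetric classes come from one construction, whose properties are established in Lemmas 11–13. Theorems 14, 15 and 16 apply it with different parameters, and Theorem 18 combines the last two applications.

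We take from [14, Theorem 9] the idea of hiding a copy of a class in a column which a stabilized classifier ignores. Here the columns are nested, and the oracle tells the learner which of them it has to inspect.

Let $N_m=\{\langle m+2,x\rangle:x\in\mathbb N\}$ and $g_m(y)=\langle m+2,y+1\rangle$. Given an r.e. set $S$, put

$$[n,X]=\{\langle0,2n\rangle\}\cup\{\langle1,x\rangle:x\in X\}\cup\bigcup_{m\in S}N_m, \tag{2}$$

$$[n,X,m,Y]=([n,X]-N_m)\cup g_m(Y). \tag{3}$$

**Definition 10.** An *$A$-system* consists of an r.e. set $S$, a nonempty class $\mathcal X\in\mathrm{EX}[A]$ and sets $B_0\subseteq B_1\subseteq\cdots$. Each $B_n\cap S$ must be finite, and $A'$ must compute from $n$ a canonical index of $B_n\cap S$ and an $A$-r.e. index of $B_n-S$.

A *code* is a sequence

$$s=(n_0,X_0,m_0,\ldots,n_{k-1},X_{k-1},m_{k-1},n_k,X_k)$$

with $k\ge0$, all $X_i\in\mathcal X$, and $n_i,m_i<n_{i+1}$ for $i<k$. Its *height* is $n_k$ and its language is

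$$J_s=[n_0,X_0,m_0,[n_1,X_1,m_1,\ldots[n_k,X_k]\ldots]]. \tag{4}$$

The code is *legal* if $m_i\in B_{n_i}$ for all $i<k$. The class of the system is $\mathcal J=\{J_s:s\text{ is legal}\}$.

The parity of $n_0$ always gives a splitting of $\mathcal J$. If $\mathcal X=\{\emptyset\}$, the languages $J_s$ are uniformly r.e. and there are only finitely many codes of each height.

**Lemma 11.** *The class $\mathcal J$ of an $A$-system is in $\mathrm{EX}[A]$.*

*Proof.* Consider a text for $[n,X]$ or for $[n,X,m,Y]$, where $X\in\mathcal X$, $m\in B_n$ and $Y\ne\emptyset$. With oracle $A$ we find, in the limit, the number $n$, an index of $X$, and the two indices for $B_n$ from Definition 10. We then look for a number $j$ such that

- $j\in B_n-S$ and an element of $N_j$ occurs in the text, or
- $j\in B_n\cap S$ and $\langle j+2,0\rangle$ does not occur in the text.

For $[n,X]$ there is no such $j$. For $[n,X,m,Y]$ the only one is $m$. The first condition is r.e. in $A$ and the text, and the second concerns finitely many numbers. So an $A$-recursive procedure determines in the limit which case holds, together with $n$, an index of $X$ and, in the second case, $m$.

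On input $\sigma$, the learner runs this procedure for at most $|\sigma|$ rounds. Whenever a round guesses a number $m$, the next round receives the sequence obtained by replacing each $g_m(y)$ by $y$ and every other entry by $\#$. When a round guesses the first case, the learner outputs an index for (4) computed from its guesses. If no round does, it outputs 0.

On a text for $J_s$ with $s$ legal, induction on $i\le k$ shows that the guesses of round $i$ converge to correct values. Hence the conjectures converge to an index of $J_s$. □

Call a map $Y\mapsto Z\cup g(Y)$ an *embedding* if $Z$ is r.e. and $g$ is a recursive injection whose range is disjoint from $Z$. Embeddings are closed under composition. An embedding very strongly reduces any class to its image, since an index of $g^{-1}(W_e)$ can be computed from $e$.

For a legal code $s$ of height $n$ and $m\in B_n$, let $\mathcal J_{s,m}$ consist of the languages of the legal codes which begin with $s,m$.

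**Lemma 12.** *For all such $s$ and $m$, $\mathcal J\leqslant_{vs}\mathcal J_{s,m}$.*

*Proof.* Fix $d>n,m$. For a legal code $t$, obtain $t^+$ by adding $d$ to each of its entries $n_i$. As the sets $B_i$ increase, $(s,m,t^+)$ is a legal code.

Choose a recursive permutation $\rho$ with $\rho(2x)=2x+2d$ for all $x$. Define by recursion

$$\pi(\langle0,x\rangle)=\langle0,\rho(x)\rangle,\qquad \pi(g_j(y))=g_j(\pi(y)), \tag{5}$$

and let $\pi$ fix all other numbers. The same recursion with $\rho^{-1}$ defines an inverse. So $\pi$ is a recursive permutation, and it maps each $N_j$ onto itself. By induction on the length of $t$, we have $\pi(J_t)=J_{t^+}$.

For fixed first three arguments, (3) is an embedding. Hence a composition of embeddings maps each $J_t$ to $J_{(s,m,t^+)}$. □

For a code $s$ as in Definition 10, let $N_{s,m}=(g_{m_0}\circ\cdots\circ g_{m_{k-1}})(N_m)$. Given a classifier $C$, define the r.e. set

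$$R(s,\sigma)=\{m:\exists\tau\,[\mathit{content}(\tau)\subseteq J_s\cup N_{s,m}\text{ and }C(\sigma\tau)\ne C(\sigma)]\}. \tag{6}$$

If $\mathcal X=\{\emptyset\}$, an index of it can be computed from $s$ and $\sigma$.

**Lemma 13.** *Let $C$ classify $\mathcal H$ in $\mathcal J$. Let $s$ be a legal code of height $n$, and let $\sigma$ stabilize $C$ on $J_s$ with $C(\sigma)=1$. Then $R(s,\sigma)\cap S=\emptyset$. Furthermore, $\mathcal J\leqslant_{vs}\mathcal H$ if some $m\in B_n$ satisfies one of the following:*

1. *$m\notin S\cup R(s,\sigma)$;*
2. *$m\in S$ and $\mathit{content}(\sigma)\subseteq\{0,\ldots,m\}$.*

*Proof.* The set $N_{s,m}$ is included in $J_s$ if $m\in S$ and is disjoint from $J_s$ otherwise. The first assertion follows because $\sigma$ stabilizes $C$ on $J_s$.

Under either condition we therefore have $m\notin R(s,\sigma)$. Also $\sigma$ contains no element of $N_{s,m}$. Under the first condition this is because $N_{s,m}\cap J_s=\emptyset$, and under the second because all elements of $N_{s,m}$ exceed $m$.

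Every $J\in\mathcal J_{s,m}$ agrees with $J_s$ outside $N_{s,m}$. Thus

$$\mathit{content}(\sigma)\subseteq J\subseteq J_s\cup N_{s,m},$$

and $\sigma$ stabilizes $C$ on $J$. So $\mathcal J_{s,m}\subseteq\mathcal H$, and Lemma 12 applies. □

**Theorem 14.** *For every oracle $A$ the following are equivalent:*

- (a) *$A$ is not recursive in any 1-generic set;*
- (b) *$A$ has no separating function;*
- (c) *some $\mathrm{EX}[A]$-complete class is fully symmetric for $\leqslant_{vs}$;*
- (d) *some class in $\mathrm{EX}[A]$ is fully symmetric for $\leqslant_{weak}$.*

*Proof.* Lemma 9 shows that (a) implies (b), and clearly (c) implies (d). A class with at least two members is not weakly reducible to a class with one member, so (d) implies (a) by Lemma 7.

Assume (b). Then there are an r.e. set $S$ and an $A$-r.e. set $B$ disjoint from it such that no r.e. set separates $B$ from $S$. Put $B_n=B$ for all $n$. With any nonempty $\mathcal X\in\mathrm{EX}[A]$ this is an $A$-system.

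Let $C$ classify a nonempty $\mathcal H$ in $\mathcal J$. Choose a legal $s$ with $J_s\in\mathcal H$ and a sequence $\sigma$ stabilizing $C$ on $J_s$. The r.e. set $R(s,\sigma)$ is disjoint from $S$, so it omits some $m\in B$. By Lemma 13, $\mathcal J\leqslant_{vs}\mathcal H$. Hence $\mathcal J$ is fully symmetric.

To make it complete, follow [14, Theorem 8] and take

$$\mathcal X=\{\{e\}\oplus L:M_e^A\text{ EX-learns }L\}. \tag{7}$$

This class is learnt by reading $e$ and simulating $M_e^A$. The embeddings $L\mapsto\{e\}\oplus L$ show that it is $\mathrm{EX}[A]$-complete. The embedding $X\mapsto[0,X]$ reduces it to $\mathcal J$, and $\mathcal J\in\mathrm{EX}[A]$ by Lemma 11. □

Below a 1-generic set, every single language can be split off by Lemma 7. The next two constructions therefore have to use that the halves of a splitting are infinite.

**Theorem 15.** *Let $A$ be low, and suppose that there is no 1-generic $G$ with $A\le_TG\le_TK$. Then some class in $\mathrm{EX}[A]$ is symmetric for $\leqslant_{vs}$.*

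*Proof.* By Lemma 9, $A$ has no $K$-recursive separating function. Let $\mathcal X=\{\emptyset\}$ and

$$S=\{\langle\langle a,e\rangle,x\rangle:x\in W_e\}, \tag{8}$$

$$B_n=\{\langle\langle a,e\rangle,x\rangle:\langle a,e\rangle\le n,\ W_a^A\cap W_e=\emptyset,\ x\in W_a^A\}. \tag{9}$$

Each $B_n$ is disjoint from $S$, and $A'$ decides the disjointness condition in (9). So this is an $A$-system. Since $A$ is low, $K$ decides which codes are legal.

Let $C$ classify an infinite $\mathcal H$ in $\mathcal J$. Given $n$, search with oracle $K$ for a legal code $s_n$ of height at least $n$ and a sequence $\sigma_n$ stabilizing $C$ on $J_{s_n}$ with $C(\sigma_n)=1$. The search succeeds because $\mathcal H$ is infinite. The set $R_n=R(s_n,\sigma_n)$ is disjoint from $S$, and $K$ computes an r.e. index of it from $n$.

If $B_n\subseteq R_n$ held for all $n$, then

$$W_{h(a,e)}=\{x:\langle\langle a,e\rangle,x\rangle\in R_{\langle a,e\rangle}\}$$

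would define a $K$-recursive separating function for $A$. Hence there are $n$ and $m\in B_n-R_n$. As $s_n$ has height at least $n$ and $m\notin S$, Lemma 13 gives $\mathcal J\leqslant_{vs}\mathcal H$. □

For oracles which are not low we relativize a notion of Badillo and Harris [1]; see also [2]. A set $E$ is *enumeration 1-generic relative to $K$* if, for each $K$-r.e. family of finite sets, either some member is a subset of $E$ or some finite set disjoint from $E$ meets all members.

**Theorem 16.** *If $A'$ computes a coinfinite set $E$ which is enumeration 1-generic relative to $K$, then some class in $\mathrm{EX}[A]$ is symmetric for $\leqslant_{vs}$.*

*Proof.* Write $I(n,m)=\{x:n\le x<m\}$. Let $\mathcal X=\{\emptyset\}$, $S=\mathbb N$ and

$$B_n=\{m:I(n,m)\subseteq E\}. \tag{10}$$

Then $B_n=\{0,\ldots,f(n)\}$, where $f(n)$ is the least $x\ge n$ outside $E$. So this is an $A$-system. A code $s$ is legal exactly when $D(s)=\bigcup_{i<k}I(n_i,m_i)$ is a subset of $E$.

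Let $C$ classify an infinite $\mathcal H$ in $\mathcal J$. For each code $s$, legal or not, and each $\sigma$ stabilizing $C$ on $J_s$ with $C(\sigma)=1$, form the finite set

$$D(s)\cup I(n,m), \tag{11}$$

where $n$ is the height of $s$ and $m=\max(\mathit{content}(\sigma)\cup\{0\})$. These sets form a $K$-r.e. family.

No finite set $F$ disjoint from $E$ meets all of them. Indeed, as $\mathcal H$ is infinite, there is a legal $s$ with $J_s\in\mathcal H$ whose height exceeds all elements of $F$. For this $s$ and a stabilizing $\sigma$, both parts of (11) miss $F$.

Hence some set (11) is a subset of $E$. Its code $s$ is legal and its number $m$ belongs to $B_n$. The second condition of Lemma 13 holds, so $\mathcal J\leqslant_{vs}\mathcal H$. □

**Lemma 17.** *If $Z$ is $\Sigma^0_3$ and $Z\not\le_TK$, then $Z\oplus K$ computes a coinfinite set which is enumeration 1-generic relative to $K$.*

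*Proof.* The real $\alpha=\sum_{x\in Z}2^{-x-1}$ is irrational. We may assume that it is not the supremum of a $K$-r.e. set of rationals. For if it is, then $Z\le_TK'$, so the complement of $Z$ is also $\Sigma^0_3$. Its real $1-\alpha$ cannot be such a supremum as well, since $Z\not\le_TK$, and we replace $Z$ by its complement.

We use the standard true-path approximation [17]. Choose uniformly $K$-r.e. sets $U_x$, with finite $K$-recursive approximations $U_{x,t}$, such that $x\in Z$ iff $U_x$ is finite. Define binary strings $\delta_t$ of length $t$ by

$$\delta_t(x)=0\iff |U_{x,t}|>|\{r<t:\delta_r\text{ extends }(\delta_t{\restriction}x)0\}|. \tag{12}$$

If $x\in Z$, at most $|U_x|$ of these strings extend $(Z{\restriction}x)0$. If $x\notin Z$ and infinitely many extend $Z{\restriction}x$, then infinitely many extend $(Z{\restriction}x)0$. By induction, each prefix of $Z$ is extended by infinitely many $\delta_t$, and only finitely many $\delta_t$ branch off to its left.

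List all prefixes of all $\delta_t$ as $p_0,p_1,\ldots$, $K$-recursively and without repetition. Let $q_j$ be the binary fraction $0.p_j$. All prefixes of $Z$ are listed, so $q_j<\alpha$ for infinitely many $j$. For each $x$, almost all $p_j$ have length at least $x$ and are not to the left of $Z{\restriction}x$. Hence, for each $\beta<\alpha$, only finitely many $j$ satisfy $q_j\le\beta$.

The set $E=\{j:q_j>\alpha\}$ is coinfinite and recursive in $Z\oplus K$. Let $\mathcal D$ be a nonempty $K$-r.e. family of finite sets, none of them a subset of $E$. Then

$$\beta=\sup_{D\in\mathcal D}\ \min_{j\in D}q_j$$

is at most $\alpha$. By our assumption on $\alpha$, the inequality is strict. So $\{j:q_j\le\beta\}$ is finite, is disjoint from $E$, and meets every member of $\mathcal D$. □

In the next theorem, the equivalence of (c) and (d) is the language version of the known description of useless oracles [7, 13, 16]. What is new is that a symmetric class can always serve as the witness.

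**Theorem 18.** *For every $\Sigma^0_3$ set $A$, and in particular for every $A\le_TK'$, the following are equivalent:*

- (a) *some class in $\mathrm{EX}[A]$ is symmetric for $\leqslant_{vs}$;*
- (b) *some class in $\mathrm{EX}[A]$ is symmetric for $\leqslant_{weak}$;*
- (c) *$\mathrm{EX}[A]\ne\mathrm{EX}$;*
- (d) *there is no 1-generic $G$ with $A\le_TG\le_TK$.*

*Proof.* Clearly (a) implies (b). No class in EX is symmetric for $\leqslant_{weak}$ [14, Theorem 13], so (b) implies (c). If $A\le_TG\le_TK$ with $G$ 1-generic, then Lemma 7 gives every class in $\mathrm{EX}[A]$ a $K$-r.e. labelled cover, and Lemma 6 puts it in EX. So (c) implies (d).

Assume (d). If $A$ is low, Theorem 15 gives (a). Otherwise let $Z=A'$ if $A\le_TK$, and let $Z=A$ if $A\not\le_TK$. In both cases $Z$ is $\Sigma^0_3$, $Z\not\le_TK$ and $Z\oplus K\le_TA'$. Now Lemma 17 and Theorem 16 give (a). □

**Corollary 19.**

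1. *If $A$ is r.e. and nonrecursive, then $\mathrm{EX}[A]$ contains a fully symmetric class. The same holds for almost every $A$ in the sense of measure.*
2. *If $A$ is 2-generic, then $\mathrm{EX}[A]$ contains a symmetric class but no fully symmetric one.*

*Proof.* For the first part we verify condition (b) of Theorem 14. If $A$ is r.e. and nonrecursive, no r.e. set separates its complement from $A$.

The condition holds almost everywhere by a familiar argument; compare [5]. Let $S^*$ contain, for each $e$, the first binary string of length at least $e+2$ enumerated into $W_e$, if there is one. This r.e. set meets every infinite r.e. set of strings, and

$$\sum_{p\in S^*}2^{-|p|}\le\tfrac12. \tag{13}$$

By the Borel–Cantelli lemma, almost every $A$ has only finitely many prefixes in $S^*$. Its other prefixes form an infinite $A$-recursive set which no r.e. set separates from $S^*$.

Now let $A$ be 2-generic; in particular it is coinfinite. Let $\mathcal D$ be a $K$-r.e. family of finite sets, none of them a subset of $A$. Some prefix $p$ of $A$ has no extension which takes the value 1 throughout a member of $\mathcal D$. So the positions where $p$ is 0 meet every member of $\mathcal D$. Thus Theorem 16 applies with $E=A$, while Theorem 14 excludes fully symmetric classes. □

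## 4 Asymmetric EX[A]-Learnable Classes

Theorem 18 and Corollary 19 might suggest that every useful oracle learns a symmetric class. In this section we show that this is false. Theorem 20 gives sufficient conditions for the absence of symmetric classes, and Theorem 21 provides useful oracles which meet them.

As in [14, Theorem 13], we iterate a reduction and thin out the resulting sequence of languages. The new difficulty is that the classifier cannot simulate the learner.

**Theorem 20.** *Let $G$ be a 1-generic set with the following properties:*

1. *every total $(G\oplus K)$-recursive function is bounded by a $K$-recursive function;*
2. *whenever a $(G\oplus K)$-r.e. set $B$ is disjoint from a $K$-r.e. set $S$, some $K$-r.e. set separates $B$ from $S$.*

*Then no class in $\mathrm{EX}[G]$ is symmetric for $\leqslant_{weak}$.*

*Proof.* Suppose that $\mathcal L\in\mathrm{EX}[G]$ is symmetric. Take a splitting $\mathcal L_0,\mathcal L_1$ and the operator $\Gamma$ of a weak reduction from $\mathcal L$ to $\mathcal L_0$. Let $T_0$ be a recursive text for a member of $\mathcal L_1$, and put $T_{n+1}=\Gamma(T_n)$. The languages $H_n=\mathit{content}(T_n)$ are uniformly r.e. and belong to $\mathcal L$. They are distinct: since $\Gamma$ keeps different languages apart, $H_i=H_j$ with $i<j$ would give $H_0=H_{j-i}\in\mathcal L_0$.

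By Lemma 7, $\mathcal L$ has a $G$-r.e. labelled cover $P$. Each cell of $P$ contains at most one member of $\mathcal L$. From $P$ we derive two $K$-recursive sequences of cells.

First, $G\oplus K$ can find from $n$ a cell of $P$ containing $H_n$. By the first property, the code of this cell is bounded by a $K$-recursive function $b(n)$. Let $c'_n$ be the intersection of all cells which have code at most $b(n)$ and contain $H_n$. Then $c'_n$ is $K$-recursive in $n$, and $H_n$ is the only member of $\mathcal L$ in it.

Second, the cells containing at least two of the $H_n$ form a $K$-r.e. set, and no cell of $P$ belongs to it. By the second property, there is a $K$-recursive list $c_0,c_1,\ldots$ of cells which includes all cells of $P$ and in which each cell contains at most one $H_n$. The function

$$j(n)=\min\{j:H_n\in c_j\} \tag{14}$$

is total, $K$-recursive and one-one.

Let $O_{e,i}$ be the set of numbers output by the $e$-th partial recursive operator on the text $T_i$. These sets are uniformly r.e. Define $a_k$ to be the first $n$ found, by a search with oracle $K$, such that

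- $n>a_{k-1}+1$, in case $k>0$;
- $j(n)>k$;
- $H_n\ne O_{e,i}$ for all $e,i\le k$.

These conditions are $K$-r.e. and hold for almost all $n$. So the sequence $a_0,a_1,\ldots$ is $K$-recursive. Put $\mathcal H=\{H_{a_k}:k\in\mathbb N\}$. Both $\mathcal H$ and $\mathcal L-\mathcal H$ are infinite.

The cell $c_j$ can contain $H_{a_k}$ only if $k<j$. Hence $K$ decides whether $c_j$ contains a member of $\mathcal H$, and the set

$$\{(c'_{a_k},1):k\in\mathbb N\}\cup\{(c_j,0):c_j\text{ contains no member of }\mathcal H\} \tag{15}$$

is $K$-r.e. Each member of $\mathcal H$ lies in a cell labelled 1 and in none labelled 0. Each member of $\mathcal L-\mathcal H$ lies in no cell labelled 1, and any cell of $P$ containing it is labelled 0. By Lemma 6, $\mathcal H$ is classifiable in $\mathcal L$.

By symmetry, $\mathcal L\leqslant_{weak}\mathcal H$. Let the $e$-th operator translate the texts in such a reduction. Then $O_{e,0},\ldots,O_{e,e}$ are $e+1$ different members of $\mathcal H$. By the choice of the $a_k$, they are all among the $e$ languages $H_{a_k}$ with $k<e$. This is a contradiction. □

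The next construction is the tree method of Miller and Martin [15], carried out relative to $K$. Downey and Yu [6] used perfect-tree forcing to obtain a hyperimmune-free degree below a 1-generic one, which is the unrelativized counterpart of the two properties above.

**Theorem 21.** *There are continuum many sets $G$, including one with $G\le_TK''$, such that $\mathrm{EX}[G]\ne\mathrm{EX}$ and no class in $\mathrm{EX}[G]$ is symmetric for $\leqslant_{weak}$.*

*Proof.* A *tree* is a $K$-recursive map $Q$ on binary strings such that $Q(w0)$ and $Q(w1)$ are incomparable extensions of $Q(w)$. Its values are called nodes. A subtree is a tree all of whose nodes are nodes of $Q$.

Start with a tree in which each $Q(w)$ has a prefix in $W_{|w|}$ or has no extension in $W_{|w|}$. Such a tree can be built with oracle $K$, and all its paths are 1-generic. Let $\Phi_e$ be the $e$-th Turing functional. At stage $e=\langle a,i\rangle$, refine the current tree in four steps.

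1. Suppose there are a node $p$ and a number $n$ such that $\Phi_e^{q\oplus K}(n)$ is undefined for all nodes $q$ extending $p$. Then pass to the part above $p$, on whose paths $\Phi_e^{G\oplus K}$ is partial. Otherwise use $K$ to build a subtree $Q'$ such that $\Phi_e^{Q'(w)\oplus K}(|w|)$ is defined for all $w$. The maximum of these values over $|w|=n$ is a $K$-recursive bound on $\Phi_e^{G\oplus K}(n)$ for all paths $G$ of $Q'$.
2. If $W_a^{p\oplus K}$ meets $W_i^K$ for some node $p$, pass to the part above $p$. Otherwise keep the tree. In the latter case the union of the sets $W_a^{p\oplus K}$ over all nodes $p$ is $K$-r.e., and it separates $W_a^{G\oplus K}$ from $W_i^K$ for every path $G$.
3. The two successors of the root differ at some position $x$. Pass to the part above one of them, chosen to disagree with $\Phi_e^K(x)$ if this value is defined.
4. Pass to the part above either successor of the new root, chosen freely.

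The union $G$ of the roots is a path of all these trees. It satisfies the hypotheses of Theorem 20, and $G\not\le_TK$. Different sequences of free choices give different sets $G$. All questions asked are $\Sigma^0_2$ relative to $K$, so a recursive sequence of choices gives $G\le_TK''$.

It remains to recall why $G\not\le_TK$ implies $\mathrm{EX}[G]\ne\mathrm{EX}$. Let $Y=G\oplus(\mathbb N-G)$. The class

$$\{\{x\}\oplus\mathbb N:x\in Y\}\cup\{\{x\}\oplus D:x\notin Y,\ D\text{ finite}\}$$

is in $\mathrm{EX}[G]$. If a recursive $M$ learnt it, then $x\in Y$ would hold exactly when some sequence stabilizes $M$ on $\{x\}\oplus\mathbb N$. So $Y$ would be $K$-r.e., giving $G\le_TK$. □

## 5 Lower Bounds for Symmetric Classes

One might hope for a simplest symmetric class which reduces to all others and so accounts for their not being EX-learnable. We show that not even countably many classes can play this role.

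**Theorem 22.** *Let $\mathcal L_0,\mathcal L_1,\ldots$ be classes outside EX, for instance symmetric classes. There is a BC-learnable class $\mathcal J$, fully symmetric for $\leqslant_{vs}$, such that $\mathcal L_i\nleqslant_{weak}\mathcal J$ for all $i$.*

*Proof.* We first find an oracle which learns no $\mathcal L_i$, by forcing with $\Pi^0_1$ classes as in Jockusch and Soare [12]. Start with the $\Pi^0_1$ class of all oracles having no prefix in $S^*$. It is nonempty by (13). Treat each pair $(M,\mathcal L_i)$ in turn, and let $\mathcal P$ be the current nonempty $\Pi^0_1$ class. Put

$$\mathcal P(\sigma,v,L)=\{A\in\mathcal P:M^A(\sigma\tau)=v\text{ whenever }\mathit{content}(\tau)\subseteq L\}. \tag{16}$$

For r.e. $L$ this is again a $\Pi^0_1$ class. Let $c(\sigma,v)$ be the cell given by $\mathit{content}(\sigma)$ and the r.e. family of finite sets $D$ with $\mathcal P(\sigma,v,D)=\emptyset$. By compactness, $L\in c(\sigma,v)$ iff $\mathit{content}(\sigma)\subseteq L$ and $\mathcal P(\sigma,v,L)\ne\emptyset$.

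The pairs $(c(\sigma,v),v)$ form an r.e. set. By Lemma 6 it is not a labelled cover of $\mathcal L_i$, so one of two cases holds.

- Some $L\in\mathcal L_i$ lies in none of the cells. Then no $M^A$ with $A\in\mathcal P$ has a stabilizing sequence on $L$. Keep $\mathcal P$.
- Some $L\in\mathcal L_i$ lies in a cell $c(\sigma,v)$ with $W_v\ne L$. Replace $\mathcal P$ by the nonempty class $\mathcal P(\sigma,v,L)$.

In both cases $M^A$ fails to learn $L$ for every remaining oracle $A$. By compactness, some $A$ survives all steps, and no $\mathcal L_i$ is in $\mathrm{EX}[A]$.

Let $\mathcal J$ be the class of the $A$-system in which $S=S^*$, $\mathcal X=\{\emptyset\}$ and each $B_n$ is the set of prefixes of $A$. No r.e. set separates these prefixes from $S^*$. By the proof of Theorem 14, $\mathcal J$ is fully symmetric and belongs to $\mathrm{EX}[A]$. Hence no $\mathcal L_i$ is weakly reducible to $\mathcal J$.

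Finally we give a BC-learner. For a finite sequence $a=(a_0,\ldots,a_{r-1})$, write $g_a=g_{a_0}\circ\cdots\circ g_{a_{r-1}}$, which is the identity when $r=0$. Put $Y=\bigcup_{m\in S}N_m$. The entries $m_i$ of a legal code $s$ lie outside $S$, so

$$J_s=\bigcup_{i\le k}g_{(m_0,\ldots,m_{i-1})}\bigl(Y\cup\{\langle0,2n_i\rangle\}\bigr). \tag{17}$$

On input $\sigma$, the learner conjectures the union of $\mathit{content}(\sigma)$ and all sets $g_a(Y)$ for which the range of $g_a$ meets $\mathit{content}(\sigma)$.

If the range of $g_a$ meets $J_s$, then either $a$ is a prefix of $(m_0,\ldots,m_{k-1})$, or $a$ begins with such a prefix followed by an element of $S$. In both cases $g_a(Y)\subseteq J_s$. So every conjecture on a text for $J_s$ is a subset of $J_s$. By (17), it equals $J_s$ once the $k+1$ numbers $g_{(m_0,\ldots,m_{i-1})}(\langle0,2n_i\rangle)$ have appeared. □

## 6 Conclusion

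We have studied how far the absence of EX-learnable symmetric classes extends to learners with an oracle. Among $\Sigma^0_3$ oracles it survives no increase in learning power, whereas it does survive the increase given by a suitable $\Delta^0_4$ oracle. Fully symmetric classes become learnable exactly with the oracles which are not recursive in a 1-generic set, and they can then be taken complete.

For ordinary symmetric classes we have not characterized the oracles beyond $\Sigma^0_3$. Theorems 14 and 16 cover a set of oracles which is both comeager and of measure one, and Theorem 20 gives continuum many exceptions. It remains open whether $\mathrm{EX}[A]$ contains a symmetric class whenever $A'$ computes a function which no $K$-recursive function bounds.
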